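# How Much Can an Index Speed Up Top-k Typicality Queries?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A top-k typicality query selects objects with a predicate and asks for the k of highest Gaussian kernel density among them. Hua, Pei, Fu, Lin and Leung answer such queries in generic metric spaces with tree indexes. We ask what *any* index can achieve.

We consider n objects in an arbitrary metric, with a fixed bandwidth, arbitrary predicates and a fixed relative error rate. The index has s bits, and a query may compute t distances. All other work, including building the index, is free. Up to polylogarithmic factors in s and t, we prove two results.

(1) For s between $n^{11/8}$ and a small constant times $n^2$, the best t is $\min\{n^{11/4}/s,\ n^8/s^4\}$. The least possible value of $s+t$ is $n^{11/8}$.

(2) For $s=n^{1+\kappa}$ with small fixed $\kappa>0$, the best t is $n^{2-\Theta(\sqrt\kappa)}$. Hence every index of near-linear size needs $n^{2-o(1)}$ distance computations on some query.

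The lower bounds are unconditional and hold for randomized methods with $k=1$. The upper bounds hold for every k. Between the two ranges of s, our bounds do not match.

## 1. INTRODUCTION

The typicality of an object depends on its company. An object that is typical of a whole table may be an outlier among the rows that a user selects. Typicality scores therefore cannot be computed once and sorted.

Hua et al. [9] introduced typicality queries with a WHERE clause. They gave a quadratic exact algorithm, and used VP-trees and LT-trees to obtain approximate answers faster. This paper studies how far indexing can be taken.

### 1.1 A Motivating Example

A hospital holds n case records, and comparing two records is expensive. One analyst wants the most typical cases among the patients in a trial. Another asks the same question about a list of patients she has just compiled. The hospital can compare all pairs in advance, but it cannot keep $n^2$ results.

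*What should it keep, and how many comparisons will each query still need?*

A VP-tree keeps about one number per record. We show that, in the worst case, so little information saves only a factor $n^{o(1)}$. About $n^{3/8}$ well-chosen bits per record, however, reduce every query to about $n^{11/8}$ comparisons.

### 1.2 Contributions

We measure quality by the error rate of [9, Section 6.2], fixed at any $\varepsilon\in(0,1)$. We measure query cost by the number t of distance computations. For arbitrary metrics and predicates and a fixed bandwidth, we obtain the following bounds. The upper bounds use $\tilde O(s)$ bits, and $c_\varepsilon>0$ is a constant.

| Index size s | Lower bound on t | Upper bound on t |
|---|---|---|
| $n^{1+\kappa}$, fixed $0<\kappa\le10^{-3}$ | $\Omega(n^{2-3\sqrt\kappa})$ | $O(n^{2-\sqrt\kappa/10})$ |
| $n^{11/8}\le s\le n^{7/4}$ | $\Omega(n^{11/4}/s)$ | $\tilde O(n^{11/4}/s)$ |
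| $n^{7/4}\le s\le c_\varepsilon n^2$ | $\Omega(n^8/s^4)$ | $\tilde O(n^8/s^4)$ |

The index in the last two rows may take exponential time to build. Its role is to show that the lower bounds are the right ones.

#### 1.2.1 What Is New Here?

We know of no earlier tradeoff between index size and query cost for typicality with predicates. The closest results concern Boolean matrix–vector products, where $st=\Omega(n^3)$ and the balanced cost is about $n^{3/2}$ [4]. Our index beats these figures by combining the triangle inequality with the decay of the Gaussian kernel.

The triangle inequality also complicates lower bounds, because one distance can reveal information about many others. Our bound for small indexes accounts for this.

Section 2 defines the model and Section 3 reviews related work. Section 4 proves the lower bounds, Section 5 constructs the indexes, and Section 6 concludes.

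## 2. INDEXED TYPICALITY QUERIES

Let S be a set of n objects with a metric d, and let $B(x,r)$ be the closed ball of radius r around x. The metric and the bandwidth h are fixed before the index is built. We scale distances so that $2h^2=1$.

**Definition 1 (Error rate).** A query is a subset $C\subseteq S$ together with an integer $1\le k\le|C|$. For $x\in C$, let
$$F(x)=\sum_{y\in C}e^{-d(x,y)^2}.$$
Let OPT be the sum of the k largest values of F. An *answer* is a set of k objects of C. Its **error rate** is $1-\sum_xF(x)/\mathrm{OPT}$, where x ranges over the answer. ∎

The kernel estimate of simple typicality in [9, Section 4.1] is $F(x)/(|C|\sqrt{2\pi})$. It includes the term $y=x$, so $F(x)\ge1$. Omitting this term only increases error rates, so our lower bounds hold under that convention too.

**Definition 2 (Scheme).** An **(s,t)-scheme** maps each metric on S to an s-bit index. Given the index and a query, it adaptively computes at most t distances between objects of S and returns an answer. Both stages may use a common random string $\rho$. For every metric and every query, the error rate must be at most $\varepsilon$ with probability at least 2/3. ∎

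Throughout, $\varepsilon\in(0,1)$ is fixed and n is sufficiently large. Logarithms are binary. The notation $\tilde O$ hides powers of $\log n$. Hidden constants and powers may depend on $\varepsilon$ and $\kappa$.

**Example 1 (A hidden star).** Choose r with $e^{-r^2}=n^{-1/4}$. Put $10n^{1/4}$ objects at distance r from x, and make all other distances 2r. For $C=S$, we have $F(x)>10$, while every other object has $F<3$. The exponent 1/4 arises because doubling a distance raises its kernel value to the fourth power. ∎

## 3. RELATED WORK

### 3.1 Typicality and Kernel Sums

Hua et al. [9, 10] approximate typicality using tournaments and local neighborhoods, supported by VP-trees [14]. Cohen and Kaplan [6] reduce distance-decaying sums to sums over balls. Charikar et al. [5] estimate Euclidean kernel densities by sampling each distance scale at its own rate. They also exploit the fact that low density limits the sizes of balls. Clustering and summary queries over geometric ranges are studied in [1, 2].

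*How Does This Paper Relate?* Section 5.1 uses these ideas from [5, 6]. Unlike those papers, we have neither coordinates nor an explicit graph, and the set being summed over arrives with the query. Theorems 2 and 3 of [9] bound additive error, so they do not conflict with our lower bounds for relative error.

### 3.2 Systematic Data Structures

A systematic data structure stores a short index beside a read-only input [7]. Larsen and Williams [11] speed up Boolean matrix queries by greedily remembering sparse rectangles. Chakraborty, Kamma and Larsen [4] improve this method and prove $st=\Omega(n^3)$ for matrix–vector products when $n\le s\le n^2/4$. Their proof hides one entry in each block of a row, and describes a run by the times at which hidden entries are found. Garg et al. [8] give recent lower bounds for other problems in this model.

*How Does This Paper Relate?* We use the greedy rectangles of [4, 11] as the last stage of our index. The gain over $n^3$ comes from the metric stages before it. Our lower bound extends the counting in [4] from single entries to short paths. It then applies the information argument of Bar-Yossef et al. [3] for set disjointness.

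### 3.3 Distance Oracles

Thorup and Zwick [12, 13] approximate distances using a hierarchy of landmarks.

*How Does This Paper Relate?* A constant-factor error in a distance can change a Gaussian weight by a polynomial factor. We therefore use landmarks only to decide which distances to compute. Section 5.5 uses their hierarchy, with its top level evaluated at query time.

## 4. LOWER BOUNDS

We hide many stars in one data set and let each predicate expose at most one of them. A cheap scheme finds few of the hidden edges (Lemma 1), whereas a correct scheme must find many (Lemma 2). In this section $k=1$, $c=10^{-4}$ and $\varphi=4/(1-\varepsilon)$.

### 4.1 A Family of Hard Data Sets

The parameters are positive integers $a,b,w,K,\Delta$ and $L\ge2$. Put $u=\varphi/w$, and choose $r>0$ with $e^{-r^2}=u$.

**Objects.** There are $v=a\lfloor n/(2a)\rfloor$ *candidates*, divided into *groups* of size a. There are K *blocks*, each consisting of b *clusters* of w *leaves*. The remaining objects are fillers.

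A *cell* is a pair of a candidate and a block, so there are $N=vK$ cells. Cell i has a position $P_i\in\{1,\dots,b\}$, a data bit $X_i$ and a query bit $Z_i$. The positions are uniform and independent of each other, of the bits and of $\rho$.

**Distances.** The graph G has a node for each candidate, cluster and filler. Each leaf belongs to the node of its cluster. Cell i contributes one edge, from its candidate to cluster $P_i$ of its block. We identify the cell with this edge.

For a subgraph R of G, let $\delta_R(x,y)$ be the distance in R between the nodes of x and y, capped at L. For $x\ne y$, define
$$d(x,y)=\begin{cases}r&\text{if their nodes are joined by an edge }i\text{ with }X_i=1,\\ r\max\{2,\delta_G(x,y)\}&\text{otherwise.}\end{cases}$$
This is a metric. For distinct x, y, o, the sum $d(x,o)+d(o,y)$ is at least 2r. It is also at least $r\delta_G(x,o)+r\delta_G(o,y)\ge r\delta_G(x,y)$.

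**Queries.** There is one query for each pair of a group and a block. It owns the a corresponding cells. It selects all leaves of the block, and those candidates of the group whose cell has $Z_i=1$.

Call G *bounded* if its maximum degree is at most $\Delta$. The parameters are *admissible* if the following conditions hold.

- **(A1)** $L/c\le a\le n/2$, $Kbw\le n/2$, $w>\varphi$ and $\Delta\ge\max\{K,v/b\}$.
- **(A2)** G is bounded with probability at least $1-c$.
- **(A3)** If G is bounded, then for every such query C and every $y\in C$, the objects at distance at least 2r from y contribute at most 2 to $F(y)$.

We assume admissible parameters in Sections 4.2 and 4.3. Note that $v\ge n/4$.

Suppose G is bounded and exactly one cell of a query has $X_i=Z_i=1$. Its candidate x has $F(x)>wu=\varphi$. Any other selected object has no selected object at distance r, except possibly x. Its value of F is therefore at most $1+u+2<(1-\varepsilon)\varphi$. So **x is the only acceptable answer**.

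### 4.2 A Cheap Scheme Finds Few Edges

Run an (s,t)-scheme on all $N/a$ queries in a fixed order. Maintain a subgraph R of G, initially without edges.

A computation of $d(x,y)$ is a *discovery* if $\delta_G(x,y)<\delta_R(x,y)$. At a discovery, add to R the lexicographically first shortest path in G between the two nodes. This path has fewer than L edges, and at least one of them is new. Every distance returned is determined by the updated R and the data bits on its edges.

Let $|R|$ denote the final number of edges, and put $\beta=L^2(2\Delta)^{L-2}/b$.

**Lemma 1 (Few discoveries).** *If $s\le cN/L$ and $t\le ca/(L\beta)$, then $\mathbb E|R|\le9cN$ for all fixed X and Z.*

**Proof.** Fix $\rho$. The whole run computes at most $t^*=tN/a$ distances. First replace the index by a fixed string, independent of P. We claim that
$$\Pr[G\text{ is bounded and there are at least }q\text{ discoveries}]\le\binom{t^*}{q}\beta^q.\tag{1}$$

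Fix the times of the first q discoveries. The first $j-1$ revealed paths then determine the pair examined at the j-th discovery. Any specified set of f edges lies in G with probability at most $b^{-f}$. We take a union bound over sequences of paths, one path at a time.

Given the earlier paths, give weight 1 to their edges and weight $1/b$ to every other candidate–cluster pair. The weight of a path is the product of its edge weights. It suffices to show that the possible next paths have total weight at most $\beta$.

We need only consider earlier paths whose union has maximum degree at most $\Delta$. The total weight at any node is then at most $\Delta+\max\{K,v/b\}\le2\Delta$. Choose the length of the next path and the position of one new edge, in at most $L^2$ ways. Walk from both endpoints toward that edge. The pairs of walks have total weight at most $(2\Delta)^{L-2}$, and they determine the new edge, whose weight is $1/b$. This proves (1).

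Let $q_0=\lceil6cN/L\rceil$, which is at least $\max\{s,6t^*\beta\}$. For $q\ge q_0$, the right side of (1) is at most $(et^*\beta/q)^q\le2^{-q}$. The true index is one of $2^s$ strings, so for it the probability is at most $2^{s-q}$.

Summing over q, bounded graphs contribute at most $6cN/L+2$ to the expected number of discoveries. Unbounded graphs contribute at most $cN$ to $\mathbb E|R|$. Hence $\mathbb E|R|\le6cN+2L+cN\le9cN$. ∎

### 4.3 A Correct Scheme Finds Many Edges

For each cell, draw an independent fair bit $E_i$. If $E_i=0$, let $X_i$ be a fair bit and set $Z_i=0$. If $E_i=1$, set $X_i=0$ and let $Z_i$ be a fair bit.

We use the Hellinger metric, defined by $\mathrm{hel}^2(\mu,\nu)=1-\sum_\omega\sqrt{\mu(\omega)\nu(\omega)}$, and the following fact from [3]. If a fair bit chooses between distributions $\mu$ and $\nu$, its mutual information with the resulting sample is at least $\mathrm{hel}^2(\mu,\nu)$.

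**Lemma 2 (Many discoveries).** *If $s\le cN$, then $\mathbb E|R|>9cN$ under this distribution.*

**Proof.** Let the *record* $\Pi$ consist of the index, the final R, the data bits on R, and the outputs of all queries. Each output is recorded as a candidate of the group or as the word "leaf".

Suppose $\mathbb E|R|\le9cN$. Given P, each cell is absent from R, present with bit 0, or present with bit 1. Let $H_2$ be the binary entropy function. Subadditivity and concavity give
$$H(\Pi\mid P,\rho)\le s+N\bigl(H_2(9c)+9c\bigr)+\frac Na\log(a+1)<0.02N.\tag{2}$$
On the other hand, the cells are independent given E. Therefore
$$H(\Pi\mid P,\rho)\ge I(X,Z;\Pi\mid E,P,\rho)\ge\sum_iI(X_i,Z_i;\Pi\mid E,P,\rho).\tag{3}$$

Fix i. Let $\mu_{\xi\zeta}$ be the law of $(E_{-i},P,\rho,\Pi)$ when $(X_i,Z_i)$ is forced to equal $(\xi,\zeta)$. The i-th term of (3) is at least
$$\tfrac12\mathrm{hel}^2(\mu_{00},\mu_{10})+\tfrac12\mathrm{hel}^2(\mu_{00},\mu_{01})\ge\tfrac14\mathrm{hel}^2(\mu_{10},\mu_{01}).$$

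Given P and $\rho$, a particular record occurs exactly when two conditions hold. First, X produces the recorded index and bits. Second, replaying the queries defined by Z, using that index and those bits, reveals exactly the recorded graph and gives the recorded outputs. The first condition involves only X, and the second only Z.

Given $E_{-i}$, the other data bits are independent of the other query bits. So each probability $\mu_{\xi\zeta}(\omega)$ is a function of $\xi$ times a function of $\zeta$. It follows that $\mathrm{hel}(\mu_{10},\mu_{01})=\mathrm{hel}(\mu_{00},\mu_{11})$.

Now consider the query that owns cell i. Under $\mu_{00}$ it never returns the candidate of cell i, which is not selected. Under $\mu_{11}$ that candidate is the only acceptable answer whenever G is bounded, so it is returned with probability at least 1/2. By Cauchy–Schwarz,
$$\mathrm{hel}^2(\mu_{00},\mu_{11})\ge1-\sqrt{1/2}>1/4.$$
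Thus the sum in (3) is at least $N/16$, contradicting (2). ∎

Together, the two lemmas show that for admissible parameters,
$$s\le\frac{cN}{L}\quad\Longrightarrow\quad t>\frac{c\,ab}{L^3(2\Delta)^{L-2}}.\tag{4}$$

### 4.4 Choosing the Parameters

For the rest of the paper, let
$$M=\min\{n^{1/4},\,n^2/s\},\qquad \tau=\frac{n^2M^3}{s}=\min\Bigl\{\frac{n^{11/4}}s,\ \frac{n^8}{s^4}\Bigr\}.$$

**Theorem 1 (General lower bound).** *There is a constant $c_\varepsilon>0$ such that every (s,t)-scheme with $n\le s\le c_\varepsilon n^2$ has $t=\Omega(\tau)$, even if it supports only $k=1$.*

**Proof.** Take $L=2$ and $\Delta=n$, so that G is always bounded. Put $K=\lceil8s/(cn)\rceil$ and $g=n/(2K)=\Theta(n^2/s)$. Choose
$$w=\lfloor\min\{2\varphi n^{1/4},g\}\rfloor,\qquad b=\lfloor g/w\rfloor,\qquad a=\lfloor\min\{n/2,u^{-4}\}\rfloor.$$
Then $w=\Theta(M)$, $b=\Theta(n^2/(sM))$ and $a=\Theta(M^4)$. If $c_\varepsilon$ is small enough, (A1) holds and $w^3\ge\varphi^4$.

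For (A3), the candidates contribute at most $au^4\le1$, and the leaves at most $bwu^4$. If $g\ge2\varphi n^{1/4}$, then $u^4\le1/n$, so $bwu^4\le1$. Otherwise $b=1$ and $bwu^4=\varphi^4/w^3\le1$.

Finally, $N\ge nK/4\ge2s/c$. So (4) gives $t=\Omega(ab)=\Omega(\tau)$. ∎

Against a small index, we can use smaller stars and move the background farther away.

**Theorem 2 (Lower bound for small indexes).** *Fix $0<\kappa\le10^{-3}$. Every (s,t)-scheme with $s\le n^{1+\kappa}$ has $t=\Omega(n^{2-3\sqrt\kappa})$, even if it supports only $k=1$.*

**Proof.** Take $L=\lfloor1/(2\sqrt\kappa)\rfloor$ and $a=v=\lfloor n/2\rfloor$. Put
$$K=\lceil4Ln^\kappa/c\rceil,\qquad w=\lceil\varphi n^{1/L^2}\rceil,\qquad b=\lfloor n/(2Kw)\rfloor,\qquad\Delta=4Kw.$$
Since $\kappa\le1/(4L^2)$, we have $\Delta=O(w^{5/4})$. Also $v/b\le2Kw$, and (A1) holds.

Candidates have degree K. Each cluster has a binomial degree with mean at most $\Delta/2$, and $\Delta=n^{\Omega(1)}$. The Chernoff bound gives (A2).

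For (A3), the objects at distance Lr contribute at most $nu^{L^2}\le1$. For $2\le\ell<L$, at most $w(\Delta+1)^\ell$ objects lie at distance $\ell r$. They contribute $O(w^{1+5\ell/4-\ell^2})=o(1)$.

We have $s\le cN/L$, so (4) gives $t=\Omega(n^2/\Delta^{L-1})$. The exponent of n in $\Delta^{L-1}$ is at most
$$\frac{5(L-1)}{4L^2}\le\frac{5}{4(L+1)}\le2.5\sqrt\kappa.\qquad∎$$

In particular, $s=n^{1+o(1)}$ forces $t\ge n^{2-o(1)}$. This covers a VP-tree combined with any search procedure.

## 5. INDEXES THAT APPROACH THE BOUNDS

We first reduce typicality to listing close pairs. We then build indexes that make this listing cheap.

Both indexes use a standard fact, proved by random sampling. Any family of at most n subsets of a set Q, each of size greater than $\Delta$, has a hitting set of size $O(|Q|\log n/\Delta)$.

### 5.1 From Typicality to Near Pairs

Let $\gamma=\varepsilon/25$ and $u_i=(1+\gamma)^{-i}$. Let m be the least integer with $u_m\le\gamma/n$. For $0\le i\le m$, define $r_i\ge0$ by $e^{-r_i^2}=u_i$. Put $c_i=u_i-u_{i+1}$ for $i<m$, and $c_m=u_m$. Finally, let
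$$\lambda=\lceil12(m+1)^2\gamma^{-2}\log(4n)\rceil=\tilde O(1).$$

A *scale* is a pair $(D,i)$, where $D\in\{1,2,4,\dots,2^{\lceil\log n\rceil}\}$ and $0\le i\le m$. There are $\tilde O(1)$ scales. Each has a radius $r=r_i$ and a capacity $w=D/u_i\ge1$.

For each scale, the index stores a sample $Y\subseteq S$ that contains each object independently with probability $p=\min\{1,\lambda/w\}$. A pair $(x,y)\in S\times Y$ is *near* if $d(x,y)\le r$, and *far* otherwise.

If $x\in C$ and $F(x)\le D$, then for every $j\ge1$,
$$|C\cap B(x,jr)|\le D/u_i^{j^2}\le w^{j^2}.\tag{5}$$

Using the Y and p of scale $(D,i)$ in the i-th term, define
$$\hat F_D(x)=\sum_{i=0}^mc_i\,\frac{|Y\cap C\cap B(x,r_i)|}{p}.$$

**Lemma 3 (Estimation).** *Fix C. With probability $1-o(1)$, the following holds for every D and every $x\in C$ with $F(x)\le D$. We have $|\hat F_D(x)-F(x)|\le3\gamma D$, and at each scale $(D,i)$ the object x is near at most $2\lambda$ objects of $Y\cap C$.*

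**Proof.** Let $n_i=|C\cap B(x,r_i)|$. The sum $\sum_ic_in_i$ rounds each kernel value down to some $u_i$, or to zero if the value is below $u_m$. It therefore differs from $F(x)$ by at most $\gamma F(x)+\gamma\le2\gamma D$.

By (5), $n_i\le w$. If $p=1$, the sampled count is exact and at most $\lambda$. Otherwise its mean is at most $\lambda$. By the Chernoff bound, it then deviates from its mean by more than $\gamma\lambda/(m+1)$ with probability $O(n^{-4})$.

Take a union bound over objects and scales. Each term of $\hat F_D(x)$ then has sampling error at most $u_i\gamma w/(m+1)=\gamma D/(m+1)$. ∎

### 5.2 Sparse Classes

Fix a scale, with radius r and capacity w. Inequality (5) constrains C, which is unknown when the index is built. The following partition turns this constraint into a structure on S.

**Definition 3 (Classes and levels).** A set $Q\subseteq S$ is **sparse** if $|Q\cap B(x,2r)|\le w^4$ for every $x\in Q$. Partition S into **classes** by repeatedly removing a largest sparse subset. The **level** of a class, and of its objects, is its size rounded up to a power of two. The level of a pair is the larger level of its two objects. ∎

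**Lemma 4 (Few objects of low level).** *For every power of two A, a sparse set contains at most A objects of level at most A.*

**Proof.** Class sizes never increase. When the first class of size at most A is removed, the remaining objects are exactly those of level at most A. That class is a largest sparse subset of them. Since subsets of sparse sets are sparse, the claim follows. ∎

### 5.3 Building a Filter

A *filter* is a bit string from which each pair in $S\times Y$ can be labeled near, far or *open*. The first two labels must be correct.

An *A-rectangle* is a set $U\times V\subseteq S\times Y$ with $|U|\le A$ and $|V|\le3\lambda A$ that contains at most $2\lambda A$ near pairs.

**Lemma 5 (Filter).** *Let $n^{11/8}\le s\le n^2$. Each scale has a filter of expected size $\tilde O(s)$ such that, for every level A, each A-rectangle contains at most $3\lambda\tau$ open pairs of level A.*

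**Proof.** Store the classes. If $w\ge n^2/s$, store one bit for each pair in $S\times Y$. This takes at most $\lambda s$ bits in expectation and leaves nothing open.

Now assume $w<n^2/s$. Treat each level $A<2n$ separately, and put $W=\min\{w^4,A\}$. The range of s implies
$$n^2/s\le M^3\qquad\text{and}\qquad n^3/s^2\le M.\tag{6}$$

*Case 1: $A\le n^2/s$.* Leave all pairs of level A open. An A-rectangle contains at most $3\lambda(n^2/s)^2\le3\lambda\tau$ pairs, by (6).

In the other two cases, we first arrange that the number $O_A$ of open pairs of level A satisfies
$$A\cdot\mathbb E[O_A]=\tilde O(n^2M^3).\tag{7}$$

*Case 2: $A>n^2/s$ and $A<n^3W/(s^2w)$.* Again leave all pairs open, so that $\mathbb E[O_A]\le\lambda n^2/w$. From $W\le A$ we get $w<n^3/s^2$. From $W\le w^4$ we then get
$$A/w<(n^3/s^2)\,w^2<(n^3/s^2)^3\le M^3.$$
This proves (7).

*Case 3: $A>n^2/s$ and $A\ge n^3W/(s^2w)$.* Put $\Delta=sAw/n^2$. For each class Q of level A and each $o\in S$, consider $Q_o=Q\cap B(o,r)$.

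- If $|Q_o|\le\Delta$, store the near pairs of $S\times Y$ that join o to Q, in either order. Their expected number is at most $2p\Delta$. This settles all pairs between o and Q.
- Choose $\tilde O(A/\Delta)$ *landmarks* in Q that hit all the larger sets $Q_o$. For each landmark $\ell$, store the list $Q\cap B(\ell,2r)$. It has at most W objects, because Q is sparse and $|Q|\le A$.
- If $|Q_o|>\Delta$, store the name of a landmark in $Q_o$. By the triangle inequality, its list contains $Q_o$. Hence all pairs between o and the rest of Q are far. At most $2pW$ pairs between o and Q remain open in expectation.

There are at most $2n/A$ classes of level A, and every pair of level A has an object in one of them. The expected space is
$$\tilde O\Bigl(\frac nA\Bigl(n+\frac{n\Delta}w+\frac{AW}\Delta\Bigr)\Bigr)=\tilde O\Bigl(\frac{n^2}A+s+\frac{n^3W}{sAw}\Bigr)=\tilde O(s).$$

Moreover, $A\cdot\mathbb E[O_A]=\tilde O(n^2W/w)$. We have $W/w\le\min\{w^3,2n/w\}\le2n^{3/4}$, and also $W/w\le w^3<(n^2/s)^3$. So $W/w\le2M^3$, which proves (7).

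*Finishing Cases 2 and 3.* While some A-rectangle contains more than $\tau$ open pairs of level A, store its two sides and its near pairs. Each step takes $\tilde O(A)$ bits and settles every pair in the rectangle. There are at most $O_A/\tau$ steps. By (7), their expected total size is $\tilde O(n^2M^3/\tau)=\tilde O(s)$. ∎

### 5.4 Query Answering

The index consists of the samples and filters of all scales. During a query, each object of C is *active*, *retired* or *dropped*. Initially all are active. For $D=2^{\lceil\log n\rceil},\dots,2,1$, run the following round.

1. Let z be the number of retired objects. Drop every active object whose level at some scale $(D,i)$ is at most $z/\lambda$.
2. At each scale $(D,i)$, compute $d(x,y)$ for every open pair with x active and $y\in Y\cap C$. This determines $\hat F_D(x)$ for all active x.
3. Retire every active x with $\hat F_D(x)>D/4$, and give it the *score* $\hat F_D(x)$.
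4. Stop if at least k objects are retired or none is active.

Return the k retired objects with the highest scores. If there are fewer than k, fill the answer arbitrarily.

**Theorem 3 (Matching upper bound).** *For $n^{11/8}\le s\le n^2$, there is an $(\tilde O(s),\tilde O(\tau))$-scheme that supports all k.*

**Proof.** Assume the event of Lemma 3.

*Invariant.* In round D, every active x has $F(x)\le D$. This holds initially, and an object that stays active has $F(x)\le D/4+3\gamma D\le D/2$. By (5), the active set is therefore sparse at every scale of the round. Since $F\ge1$, no object stays active after round $D=1$.

*Dropped objects.* By Lemma 4, a round drops at most $(m+1)z/\lambda$ objects. There are at most $\log(4n)$ rounds, and z never decreases. So, after step 1, at most z objects have been dropped in total.

Each object retired in an earlier round has $F\ge2D(1/4-3\gamma)\ge D/4$. Since $z<k$, this gives $zD\le4\,\mathrm{OPT}$. Hence the sum of F over all objects ever dropped is at most
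$$4(m+1)\log(4n)\,\mathrm{OPT}/\lambda\le\gamma\,\mathrm{OPT}.$$

*Error rate.* Give each object still active at the end the score $D/4$, for the last value of D. This is below every retired score. Every undropped object has $F\le(1+12\gamma)\cdot\text{score}$, and every retired object has $F\ge(1-12\gamma)\cdot\text{score}$.

The answer contains the k highest-scoring undropped objects, or all undropped objects if there are fewer. In either case these objects are retired. Their values of F sum to at least
$$\frac{1-12\gamma}{1+12\gamma}(1-\gamma)\,\mathrm{OPT}\ge(1-25\gamma)\,\mathrm{OPT}=(1-\varepsilon)\,\mathrm{OPT}.$$

*Cost.* Fix a scale, and consider the pairs of level A examined in step 2. If there are any, step 1 ensures that $A>z/\lambda$. These pairs lie in $U\times V$, where U consists of the active objects of level at most A, and V consists of the objects of $Y\cap C$ of level at most A.

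Lemma 4 gives $|U|\le A$. At most 2z objects are inactive, so $|V|\le A+2z\le3\lambda A$. By Lemma 3, $U\times V$ contains at most $2\lambda A$ near pairs. It is thus an A-rectangle, and at most $3\lambda\tau$ pairs are examined. Summing over scales and levels gives $\tilde O(\tau)$.

Finally, abandon the index if it exceeds ten times the bound on its expected size, and cut off any query that exceeds the cost bound. The total failure probability is at most $1/10+o(1)$. ∎

**Corollary 1.** *The minimum of $s+t$ over all (s,t)-schemes is $\Omega(n^{11/8})$ and $\tilde O(n^{11/8})$.*

**Proof.** Apply Theorems 1 and 3 with $s=\lceil n^{11/8}\rceil$. A smaller index can be padded to this size. ∎

### 5.5 Small Indexes

We now show that $\sqrt\kappa$ is the right order in the exponent of Theorem 2.

**Theorem 4 (Upper bound for small indexes).** *Fix $0<\kappa\le10^{-3}$. There is an $(\tilde O(n^{1+\kappa}),\,O(n^{2-\sqrt\kappa/10}))$-scheme that supports all k.*

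**Proof.** Use the algorithm of Section 5.4 without step 1. The invariant and the error analysis still hold. It remains to list, at each scale, the near pairs $(x,y)$ with x active and $y\in Y\cap C$.

Write $\Delta=n^\kappa w=n^\alpha$, so that $\alpha\ge\kappa$. If $\alpha>1/2$, examine all pairs in $C\times Y$. Their expected number is $\tilde O(n^2/w)=\tilde O(n^{3/2+\kappa})$.

Otherwise, let $J\ge0$ be the largest integer with $(4J+1)^2\alpha\le1/2$. It is bounded in terms of $\kappa$.

*Index.* Start from $S_0=S$. For $y\in Y$, define the lists
$$\Lambda_j(y)=S_j\cap B(y,(2j+1)r).$$
For $j<J$, choose a hitting set $S_{j+1}\subseteq S_j$ for the lists $\Lambda_j(y)$ with more than $\Delta$ objects. Then $|S_J|=\tilde O(n/\Delta^J)$.

For $x\in S$, let $j(x)$ be the largest $j\le J$ such that some object of $S_j$ is within $2jr$ of x. Call one such object the *pivot* of x.

Store $S_J$, all values $j(x)$, all pivots, and those lists $\Lambda_j(y)$ with $j<J$ that have at most $\Delta$ objects. The expected size is $\tilde O(n+n\Delta/w)=\tilde O(n^{1+\kappa})$.

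*Query.* Obtain the lists $\Lambda_J(y)$ by computing $|Y||S_J|$ distances. Then, for active x and $y\in Y\cap C$, compute $d(x,y)$ whenever $\Lambda_{j(x)}(y)$ is available and contains the pivot of x.

No near pair is missed. Suppose $d(x,y)\le r$, and let $j=j(x)$. The pivot lies in $\Lambda_j(y)$ by the triangle inequality. If $j<J$ and this list had more than $\Delta$ objects, then $S_{j+1}$ would contain an object within $(2j+2)r$ of x. That contradicts the choice of j, so the list is available.

*Cost.* Every pair examined in the second stage has $d(x,y)\le(4J+1)r$. By (5), there are at most $nw^{(4J+1)^2}\le n^{3/2}$ such pairs.

The first stage has expected cost $\tilde O(n^{2+\kappa-(J+1)\alpha})$. By the choice of J,
$$25(J+1)^2\ge(4J+5)^2>1/(2\alpha).$$
Hence $(J+1)\alpha-\kappa\ge\sqrt{\kappa/50}-\kappa\ge0.109\sqrt\kappa$.

Sum over the scales, and cap the size and the cost at ten times these expected bounds. The failure probability is at most $1/5+o(1)$. ∎

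## 6. CONCLUSIONS

We have studied how much an index can help simple typicality queries in generic metric spaces, with arbitrary predicates, a fixed bandwidth and a fixed error rate. A near-linear index leaves the worst-case number of distance computations almost quadratic. Increasing its size by a small power $n^\kappa$ saves a factor $n^{\Theta(\sqrt\kappa)}$. From $n^{11/8}$ bits up to a constant fraction of $n^2$, we have determined the tradeoff up to polylogarithmic factors.

The exact exponent for $n<s<n^{11/8}$ remains open. Theorem 2 shows that the formula $n^{11/4}/s$ cannot hold throughout that range. We also leave open whether the bounds of Theorem 3 can be reached with polynomial preprocessing time, and what the tradeoff is for short predicates such as conjunctions of ranges.
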